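# Local Stability of the Signed Error Algorithm without Excitation, and How Long It Lasts

Claude

*Autonomous unpublished manuscript*

## Abstract

The signed error LMS algorithm with a small fixed stepsize $\mu$ is analyzed for arbitrary inputs in the unit ball, without stationarity, mixing or excitation. The disturbance is i.i.d. and independent of the inputs, with a symmetric density $f$ that is positive and analytic near zero. Fix any $\beta<1$. For $\exp(\mu^{-\beta})$ iterations, a parameter error started near zero obeys in each direction a Gaussian tail bound with the asymptotically sharp variance $\mu/(4f(0))$, up to an additive term $\exp(-\mu^{-\beta})$. For initial errors of order $\sqrt\mu$, a central limit theorem holds in each direction over the same period. Both results are uniform in the inputs and in the filter length.

For Gaussian disturbances the exponent is optimal. A periodic input in dimension three, depending on $\mu$ and having a positive definite correlation matrix, makes the error large within $\exp(C\mu^{-1}\log^2(1/\mu))$ iterations. In this case the worst case lifetime of local stability is therefore $\exp(\mu^{-1+o(1)})$.

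## 1. Introduction

Adaptive filters run for very long times, on inputs that may be nonstationary and may leave some directions almost unexcited. A standard choice when arithmetic must be cheap, or when the noise is impulsive, is the signed error algorithm

$$W_{k+1}=W_k-\mu X_k\,\mathrm{sgn}(X_k^TW_k+U_k). \tag{1}$$

Here $W_k\in\mathbb R^d$ is the parameter error, $X_k$ the input and $U_k$ the disturbance. Recursion (1) is also stochastic gradient descent for least absolute deviation regression.

Bucklew, Kurtz and Sethares [1], [2] approximated (1) and its relatives by an ordinary differential equation (ODE) and an Ornstein–Uhlenbeck process. Their theorems treat a fixed stationary ergodic input over $O(1/\mu)$ iterations. In their example for (1), each component of the error is approximately $N(0,\mu/(4f(0)))$, where $f$ is the disturbance density. The input does not appear in this formula, which suggests two questions. Does the formula govern the error for every input? If so, for how long?

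We show that, for symmetric densities analytic near zero, it is an upper envelope for all inputs in the unit ball and all filter lengths. The envelope lasts $\exp(\mu^{-\beta})$ iterations for every $\beta<1$, and we identify the Gaussian law inside it. For Gaussian disturbances we also show that no $\beta>1$ is possible.

Earlier analyses of (1) include the average error bounds of Gersho [3] and Eweda [4], the weak convergence results of Yin and Chen [5], and the steady state calculation of Yousef and Sayed [6]. Chau et al. [7] treat discontinuous fixed gain recursions under mixing and a stable averaged equation. These works use a statistical model of the input. Without excitation, even LMS can drift under bounded deterministic disturbances [8].

The closest result for arbitrary inputs comes from discrepancy theory. With a uniform disturbance, (1) is a rescaling of the self-balancing walk of Alweiss, Liu and Sawhney [9], who proved a dimension free Gaussian bound over exponentially long times. Their proof uses the exact linearity of the mean update, which makes the error in that case a contracted sum of martingale differences. Liu, Sah and Sawhney [10] designed a different walk, which sometimes skips an update and preserves a Gaussian law exactly. They also noted that parity prevents a walk with steps $\pm1$ from doing so. Neither argument applies to (1) with, for instance, Gaussian noise. The mean update is then nonlinear, and without excitation there is no contraction to remove linearization errors.

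Our proof measures a test function by its mean square over a small *complex* Gaussian neighborhood, which is Bargmann's norm [11]. After an exponentially small modification, one step of (1) satisfies a hypercontractive inequality in this norm, whatever the input. The inequality is in the spirit of Janson's holomorphic hypercontractivity [12], and we pass from it to tails by a discrete form of Herbst's argument [13]. The use of analyticity to obtain exponentially long times follows classical averaging theory [14]. The counterexample exploits parity, the obstruction seen in [10].

## 2. Principal Theorems

We make two assumptions.

**Assumption (C.1).** The $U_k$ are i.i.d. with a symmetric density $f$ that is real analytic near zero, and $f(0)>0$.

**Assumption (C.2).** $W_0$ and $X_0,X_1,\ldots\in\mathbb R^d$ are deterministic, and $|X_k|\le1$ in the Euclidean norm.

Random inputs independent of $\{U_k\}$ are covered by conditioning. No moments of $U_k$ are needed. Write $\kappa=2f(0)$.

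**Theorem 2.1** *Assume C.1 and C.2, and let $\beta,\varepsilon\in(0,1)$. There are $r_0,\mu_0>0$, depending only on $f,\beta,\varepsilon$, with the following property. If $\mu<\mu_0$, $|W_0|\le r_0$ and $n\le\exp(\mu^{-\beta})$, then for every unit vector $\theta$ and every $r\ge0$,*

$$P\{\theta^TW_n\ge(1+\varepsilon)|W_0|+r\}\le 2\exp\Big(-(1-\varepsilon)\frac{2f(0)r^2}{\mu}\Big)+\exp(-\mu^{-\beta}). \tag{2}$$

To describe the distribution of the error, define a linear recursion driven by the signs of the same disturbances:

$$\hat W_{k+1}=(I-\kappa\mu X_kX_k^T)\hat W_k-\mu X_k\,\mathrm{sgn}(U_k),\qquad \hat W_0=W_0. \tag{3}$$

Let $\Phi_n=(I-\kappa\mu X_{n-1}X_{n-1}^T)\cdots(I-\kappa\mu X_0X_0^T)$.

**Theorem 2.2** *Assume C.1 and C.2, and fix $\beta\in(0,1)$ and $R>0$. As $\mu\to0$,*

$$\mu^{-1/2}\,\theta^T(W_n-\hat W_n)\to0\quad\text{in probability},$$

*uniformly over $d$, the inputs, unit vectors $\theta$, initial errors $|W_0|\le R\sqrt\mu$ and times $n\le\exp(\mu^{-\beta})$. With the same uniformity, the bounded Lipschitz distance between the law of $\mu^{-1/2}\theta^TW_n$ and*

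$$N\Big(\frac{\theta^T\Phi_nW_0}{\sqrt\mu},\ \frac{1-|\Phi_n^T\theta|^2}{4f(0)}\Big) \tag{4}$$

*tends to zero.*

Taking $d=1$, $X_k=1$ and $\mu n\to\infty$ in (4) shows that the constant $2f(0)$ in (2) cannot be increased. The next theorem shows that a restriction on $n$ is necessary.

**Theorem 2.3** *Let the $U_k$ be i.i.d. $N(0,1)$. There is a constant $C$ with the following property. For every small $\mu$ there are a periodic input in the unit ball of $\mathbb R^3$ with positive definite correlation matrix, an initial error $|W_0|\le\mu$, and a time*

$$n\le\exp\big(C\mu^{-1}\log^2(1/\mu)\big)$$

*at which the third component of $W_n$ has modulus at least $1/\mu$ with probability at least $1-\mu$.*

Let $T(\mu)$ be the least $n$ such that $P\{|\theta^TW_n|\ge1\}\ge1/2$ for some $d$, some unit vector $\theta$, and some data satisfying C.2 with $|W_0|\le\mu$. Theorems 2.1 and 2.3 give the following.

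**Corollary 2.1** *For i.i.d. standard Gaussian disturbances, $T(\mu)=\exp(\mu^{-1+o(1)})$ as $\mu\to0$.*

The proofs are in the Appendix.

## 3. Examples

Assumption C.1 covers centered Gaussian, logistic, uniform, Student and Cauchy disturbances, and finite mixtures of these. It excludes the Laplace density, which has a corner at zero.

### 3.1 Stationary Inputs

Let $\{X_k\}$ be a fixed stationary ergodic sequence in the unit ball, independent of $\{U_k\}$, with $\Sigma=E\{X_0X_0^T\}$ positive definite. By the ODE limit of [1], $\Phi_{[t/\mu]}\to e^{-\kappa t\Sigma}$ in probability. Later factors are contractions, so $\Phi_n\to0$ in probability whenever $\mu n\to\infty$. Thus, for $|W_0|=O(\sqrt\mu)$,

$$\mu^{-1/2}W_n\Rightarrow N\big(0,I/(4f(0))\big)\qquad\text{whenever } \mu^{-1}\ll n\le\exp(\mu^{-\beta}).$$

### 3.2 Poorly Exciting Inputs

Without excitation, $\Phi_n$ need not be small. Formula (4) then says that a direction gains variance exactly as it forgets its initial error. Under the hypotheses of Theorem 2.2, no input can make a weakly excited direction noisier than a fully excited one, to leading order.

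### 3.3 LMS and Continuous Error Functions

The finite lifetime in Corollary 2.1 comes from the jump of the sign function. Replace sgn in (1) by an odd nondecreasing function $\psi$ with Lipschitz constant $B\le1/\mu$. The choice $\psi(e)=e$ gives LMS. The standard energy argument (compare [15]) then applies.

Compare two runs whose errors differ by $\Delta_k$, whose disturbances differ by $\eta_k$, and whose values of $\psi$ differ by $\gamma_k$. Since $\gamma_k(X_k^T\Delta_k+\eta_k)\ge\gamma_k^2/B$,

$$|\Delta_{k+1}|^2\le|\Delta_k|^2-\mu\gamma_k^2/B+2\mu\gamma_k\eta_k\le|\Delta_k|^2+\mu B\eta_k^2.$$

So $W_n$ is $1$-Lipschitz in $W_0$ and $\sqrt{\mu B}$-Lipschitz in the disturbances. For $N(0,1)$ disturbances, symmetry and Gaussian concentration [13] give

$$P\{\theta^TW_n\ge|W_0|+r\}\le e^{-r^2/(2\mu B)}$$

for all inputs in the unit ball and all $n$.

## 4. Conclusion

For symmetric disturbances with a density positive and analytic near zero, the Gaussian description of the signed error algorithm in [1] extends to arbitrary inputs in the unit ball. It holds uniformly in the filter length for $\exp(\mu^{-\beta})$ iterations, for every $\beta<1$. Optimality of the exponent has been proved here only for Gaussian disturbances, and the $o(1)$ in Corollary 2.1 remains to be determined.

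## Appendix: Proofs

### A.1 Conventions

Fix $(1+\beta)/2<\beta_1<\nu<1$ and $0<\kappa_2<\kappa_1<\kappa$, and put

$$\tau=\mu^{(1-\nu)/20},\qquad q=1-2\kappa_2\tau,\qquad \varphi(z)=E\,\mathrm{sgn}(z+U_0).$$

A small bandwidth $b\in(0,1/2)$ is chosen later, and $\mu$ is taken small last. All estimates are uniform in $d$, $n$, the inputs and the state. Constants $C,c>0$ may depend on $b$, but those in $O(1)$, $O(b)$ and $O(b^2)$ do not.

The symbol $\mathcal E$ denotes any quantity of size $O(\exp(-c\mu^{-\nu}))$. Positive powers of such a quantity, and its products with $\exp(C\mu^{-\beta_1})$, are again $\mathcal E$.

Let $\mathcal G$ be the algebra of functions on $\mathbb R$ satisfying $\sup|g^{(i)}|\le C_s^{i+1}(i!)^s$ for every $s>1$. It contains a symmetric unimodal probability density that is positive exactly on $(-1,1)$. One is obtained by convolving centered uniform densities with widths proportional to $1/(i\log^2(i+1))$, $i\ge1$ [16, Section 1.3].

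Call $k$ a *filter* if its symbol $\hat k(\xi)=\int k(a)e^{-\mathrm ia\xi}da$ is a compactly supported member of $\mathcal G$. Integration by parts gives $|k(a)|\le C_\alpha e^{-|a|^\alpha}$ for every $\alpha<1$.

Let $K$ be a filter whose symbol $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-b,b]$, and vanishes outside $[-2b,2b]$. If $g$ is bounded and Banach space valued, then $K*g$ is entire of exponential type at most one. Bernstein's inequality gives

$$|(K*g)^{(i)}(z)|\le Ce^{|\mathrm{Im}\,z|}\sup|g|,\qquad i\ge0. \tag{5}$$

Since $\int K=1$ and all higher moments of $K$ vanish, Taylor's formula gives

$$\sup_{\mathbb R}|K*g-g|\le C_\alpha^i(i!)^{1/\alpha-1}\sup|g^{(i)}|,\qquad i\ge1. \tag{6}$$

### A.2 An Auxiliary Chain

We first modify the algorithm away from zero so that its restoring force never saturates.

**Lemma A.1** *There are $\delta>0$, $C_0$ and probability vectors $p(z)=(p_j(z))_{j\in\mathbb Z}$, $z\in\mathbb R$, with the following properties. Let $J$ have law $p(z)$, and put $m(z)=-EJ$.*

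*(a) $p_{-j}(-z)=p_j(z)$, and for $|z|\le\delta$, $J$ has the law of $-\mathrm{sgn}(z+U_0)$.*

*(b) $m'(z)\ge\kappa_1\max(1,\mathrm{Var}\,J)$.*

*(c) There are integers $j_z$, zero for $|z|\le\delta$, such that $p_j(z')=0$ whenever $|z'-z|\le1$ and $|j-j_z|>C_0$.*

*(d) The $\ell^1$-valued function $p$ satisfies the bounds defining $\mathcal G$.*

*Proof.* Take $\delta$ so small that $\varphi'=2f$ is analytic and at least $\kappa_1$ on $[-4\delta,4\delta]$. Multiply $\varphi'$ by an even $[0,1]$-valued cutoff in $\mathcal G$ that equals $1$ on $[-2\delta,2\delta]$ and vanishes outside $[-3\delta,3\delta]$. Let $\varphi_1$ be the odd primitive of the product.

Let $H$ be the distribution function of the unimodal density above, translated to $(0,2)$. Unimodality gives $H(1-H)\le H'$. Set

$$J=J_0-\sum_{l\ge1}(B_l^+-B_l^-),$$

where all terms are independent, $J_0=\pm1$ has mean $-\varphi_1(z)$, and $B_l^\pm$ is Bernoulli with mean $H(\pm z/\delta-l)$.

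Property (a) is immediate. On an interval of length two only boundedly many of the Bernoulli means vary, which gives (c) and (d).

Write $m=\varphi_1+\varphi_2$. Both terms are nondecreasing, and $\mathrm{Var}\,J\le1+\delta\varphi_2'$. We have $\varphi_1'\ge\kappa_1$ for $|z|\le2\delta$, and $\varphi_2'\ge H'(1/2)/\delta$ for $|z|\ge2\delta$. So $m'\ge\kappa_1(1+\delta\varphi_2')$ if $\delta$ is small. ∎

The auxiliary chain is $\tilde W_{k+1}=\tilde W_k+\mu X_kJ_k$, where $J_k$ has conditional law $p(X_k^T\tilde W_k)$. Whenever $|X_k^T\tilde W_k|\le\delta$ we take $J_k=-\mathrm{sgn}(X_k^T\tilde W_k+U_k)$. Started at $W_0$, the chain agrees with (1) until this inequality first fails.

Define $\tilde p(z)=\int K(a)p(z-\mu a)\,da$. By (5), this function is entire, and

$$\sum_j\tilde p_j=1,\qquad \|\tilde p^{(i)}(z)\|_1\le C\mu^{-i}e^{|\mathrm{Im}\,z|/\mu}. \tag{7}$$

**Lemma A.2** *For real $z$ and complex $|\eta|\le8\tau$,*

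$$\|\tilde p(z)-p(z)\|_1=\mathcal E,\qquad \|\tilde p'(z+\eta)-p'(z)\|_1=o(1),\qquad \sum_{|j-j_z|>C_0}|\tilde p_j'(z+\eta)|=\mathcal E.$$

*Proof.* Apply (6) to $a\mapsto p(z+\mu a)$ with $i=\lceil\mu^{-\nu}\rceil$. The resulting bound is $(C\mu i^{s+1/\alpha-1})^i\le e^{-i}$ when $s$ and $\alpha$ are close to one. The same argument applies to $p'$.

Now expand $\tilde p'(z+\eta)$ in powers of $\eta$. By (7), the terms of order $i>1/\mu$ sum to $\mathcal E$. By (d), a term of order $i\le1/\mu$ is at most $C(C\tau\mu^{1-s})^i$, and $\tau\mu^{1-s}\to0$ for $s$ close to one. This proves the second estimate. On the coordinates $|j-j_z|>C_0$, property (c) multiplies these last bounds by $\int_{|a|\ge1/\mu}|K|=\mathcal E$. ∎

### A.3 The One Step Inequality

Let $Z\in\mathbb C^d$ have independent circular Gaussian components with $E|Z_l|^2=\mu\tau$. For an entire function $G$ and $w\in\mathbb R^d$, define

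$$\|G\|_w^2=E|G(w+Z)|^2=\sum_{i\ge0}\frac{(\mu\tau)^i}{i!}|\nabla^iG(w)|^2,\qquad M(G)=\sup_w\|G\|_w,$$

where tensors carry the Hilbert–Schmidt norm. We have $EG(w+Z)=G(w)$. The Cauchy–Schwarz inequality applied to the Taylor series gives

$$|G(w+y)|\le\|G\|_w\exp\big(|y|^2/(2\mu\tau)\big),\qquad y\in\mathbb C^d. \tag{8}$$

For an input $|x|\le1$, let $G^K(w)=\int K(a)G(w+a\mu x)\,da$, and put

$$PG(w)=\sum_jp_j(x^Tw)\,G(w+j\mu x),\qquad \tilde PG(w)=\sum_j\tilde p_j(x^Tw)\,G^K(w+j\mu x).$$

Thus $P$ is the transition operator of the auxiliary chain. If $M(G)<\infty$, then $\tilde PG$ is entire by (7) and (8).

**Proposition A.1** *Let $b$ be small and $M(G)<\infty$. On $\mathbb R^d$, the differences $G^K-G$, $\nabla G^K-\nabla G$ and $\tilde PG-PG$ are all $\mathcal EM(G)$. Moreover, if $J$ has law $p(x^Tw)$, then*

$$\|\tilde PG\|_w\le\big(E\|G\|_{w+J\mu x}^{\,q}\big)^{1/q}+\mathcal EM(G). \tag{9}$$

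*Proof.* We may assume $M(G)=1$. We may also assume $x\ne0$, since otherwise all the operators are the identity.

The $i$th derivative of $a\mapsto G(w+a\mu x)$ is at most $\sqrt{i!}\,(\mu/\tau)^{i/2}$. For $\nabla G$ there is an extra factor $\sqrt{(i+1)/(\mu\tau)}$. The first assertions follow from (6), with $i=\lceil\mu^{-\nu}\rceil$ and $\alpha$ close to one, and from Lemma A.2. We prove (9) in five steps.

*Step 1: reduction to one variable.* Put

$$z=x^Tw,\qquad h=\mu|x|^2,\qquad L^2=\tau/h\ge\tau/\mu.$$

Write $Z=\zeta\mu x+Z^\perp$, where $Z^\perp$ is orthogonal to $x$. The scalar $\zeta$ is a circular Gaussian variable independent of $Z^\perp$, and $E|\zeta|^2=L^2$. Regard

$$v(\zeta)=G\big(w+(j_z+\zeta)\mu x+Z^\perp\big)$$

as an entire function with values in the Hilbert space of square integrable functions of $Z^\perp$. Shift the index $j$ by $j_z$, so that $|J|\le C_0$.

For functions $g$ of this kind write $\|g\|^2=E|g(\zeta)|^2$ and $g_a=g(\cdot+a)$. Call $g$ *admissible* if $\|g_a\|\le C$ for all real $a$. The function $v$ is admissible, and convolution with a filter along horizontal lines preserves admissibility. Put $u=K*v$ and $D=\|u'\|$.

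*Step 2: filters are almost bounded by their symbols.* For a fixed filter $k$ and admissible $g$, we claim that

$$\|k*g\|\le(\sup|\hat k|+C\tau^2)\|g\|+\mathcal E. \tag{10}$$

Let $\omega(t)=e^{-t^2/(2L^2)}$, and set

$$\|g\|_*^2=\frac1{\pi L^2}\iint|g(t+\mathrm iy)|^2\,\omega(y)^2\,dt\,dy.$$

Then $\|g\|=\|\omega g\|_*$, with $\omega$ acting in the variable $t$. By admissibility, the restriction of $g$ to a vertical strip of width at most $L$ has $\|\cdot\|_*$ norm at most $C$.

Plancherel's theorem gives $\|k*(\omega g)\|_*\le\sup|\hat k|\,\|g\|$. Minkowski's inequality gives

$$\|\omega(k*g)-k*(\omega g)\|_*\le\int|k(a)|\,\|(\omega(\cdot+a)-\omega)g\|_*\,da.$$

Take $A=L^{(3+\nu)/2}$, and take $\alpha$ so close to one that

$$A^{2-\alpha}/L^2\le L^{-(1-\nu)/4}\le\tau^2.$$

Then $A^\alpha\ge A^2/L^2\ge\mu^{-\nu}$. Split the integral into three parts.

- The range $|a|>A$ contributes at most $C\int_{|a|>A}|k|=\mathcal E$.
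- If $|a|\le A$ and $|t|>2A$, both weights are at most $e^{-t^2/(8L^2)}$. Summing over strips gives $\mathcal E$.
- If $|a|\le A$ and $|t|\le2A$, then $|\log(\omega(t+a)/\omega(t))|\le3A|a|/L^2\le3\tau^2|a|^\alpha$. This part contributes at most $\|g\|\int|k(a)|(e^{3\tau^2|a|^\alpha}-1)\,da\le C\tau^2\|g\|$.

This proves (10). Apply it to the symbols obtained by multiplying $\chi(\xi/2)$ by $\mathrm i\xi$, by $e^{\mathrm ij\xi}-1$, and by $(e^{\mathrm ij\xi}-1-\mathrm ij\xi)/(\mathrm i\xi)$. For $|j|\le C_0$ we get

$$D\le O(b)\|u\|+\mathcal E,\qquad \|u_j'-u'\|+\|u_j-u-ju'\|\le O(b)D+\mathcal E. \tag{11}$$

*Step 3: the cost of filtering.* We claim that

$$\|u_j\|^2\le\|v_j\|^2+C\tau^2D^2+\mathcal E,\qquad |j|\le C_0. \tag{12}$$

By translation and (11), it suffices to treat $j=0$. Let $u^\circ$ be $v$ filtered with the symbol $\chi(4\xi)$. Then

$$\|u\|^2-\|v\|^2=\|u-u^\circ\|^2-\|v-u^\circ\|^2-2\,\mathrm{Re}\langle u^\circ,v-u\rangle.$$

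Since $u-u^\circ=K*(v-u^\circ)$, inequality (10) bounds the difference of the first two terms by $C\tau^2\|u-u^\circ\|^2+\mathcal E$. Also, $u-u^\circ$ is $u'$ filtered with the symbol $\chi(\xi/2)(1-\chi(4\xi))/(\mathrm i\xi)$. Hence $\|u-u^\circ\|\le CD+\mathcal E$.

On each horizontal line, $u^\circ$ has spectrum in $[-b/2,b/2]$, while $v-u$ has spectrum outside $(-b,b)$. In their inner product we may therefore subtract from the weight $\omega(t)^2$ its version filtered with $\chi(8\xi)$. The remaining weight has Fourier transform $(1-\chi(8\xi))\sqrt\pi Le^{-L^2\xi^2/4}$, so it is bounded by $Ce^{-cL^2}/(1+t^2)$. The Cauchy–Schwarz inequality on unit strips gives $\langle u^\circ,v-u\rangle=\mathcal E$. This proves (12).

*Step 4: the gain from the restoring force.* Let $\bar u=Eu_J$. By (7) and Lemma A.2, the function $\tilde PG(w+Z)$ equals $\bar u+h\zeta S$ up to an error of norm $\mathcal E$, where

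$$S(\zeta)=\sum_j\big(u_j(\zeta)-u(\zeta)\big)\int_0^1\tilde p_j'(z+th\zeta)\,dt.$$

By (5) and (7), $|S|+|u'|\le C\mu^{-1}e^{2|\zeta|}$. The region $|\zeta|>8L^2$ therefore contributes only $\mathcal E$ to the norms of $S$, $h\zeta S$ and $u'$.

In the remaining disc $|h\zeta|\le8\tau$, so Lemma A.2 applies. Using (11) and $\sum_jjp_j'(z)=-m'(z)$, we obtain

$$\|S+m'(z)u'\|\le O(b)D+\mathcal E,\qquad \|h\zeta S\|\le C\tau D+\mathcal E.$$

Gaussian integration by parts for entire functions gives $\langle\bar u,h\zeta S\rangle=\tau\langle\bar u',S\rangle$. By (11), $\|\bar u'-u'\|\le O(b)D+\mathcal E$. Expanding the square now yields

$$\|\tilde PG\|_w^2\le\|\bar u\|^2-\big(2m'(z)-O(b)\big)\tau D^2+\mathcal E. \tag{13}$$

*Step 5: lowering the exponent to $q$.* Suppose first that $bD$ is smaller than one of the terms $\mathcal E$ in (11). Then $D=\mathcal E$, and (11)–(13) give $\|\tilde PG\|_w\le\|v_j\|+\mathcal E$ for every $|j|\le C_0$. This implies (9).

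Otherwise the terms $\mathcal E$ can be dropped from (11). The random variable $N=\|u_J\|$ then satisfies

$$N=(1+O(b))\|u\|,\qquad EN\ge\|\bar u\|,\qquad \mathrm{Var}\,N\le E\|u_J-\bar u\|^2\le(\mathrm{Var}\,J+O(b))D^2.$$

Expanding $N^q$ to second order about $EN$ gives

$$(EN^q)^{2/q}\ge(EN)^2-(1-q)(1+O(b))\,\mathrm{Var}\,N.$$

By (12), $\|v_J\|^2\ge N^2\big(1-C(\tau^2D^2+\mathcal E)/\|u\|^2\big)$. Hence replacing $N$ by $\|v_J\|$ lowers $(EN^q)^{2/q}$ by at most $C\tau^2D^2+\mathcal E$. Combining these bounds with (13) and $1-q=2\kappa_2\tau$, we get

$$\|\tilde PG\|_w^2-\big(E\|v_J\|^q\big)^{2/q}\le-2\tau\big(m'(z)-\kappa_2\mathrm{Var}\,J-O(b)\big)D^2+\mathcal E.$$

By Lemma A.1(b), $m'(z)-\kappa_2\mathrm{Var}\,J\ge\kappa_1-\kappa_2$. Choosing $b$ small proves (9). ∎

### A.4 Proof of Theorem 2.1

Given $G$, put $G_n=G$ and $G_k=\tilde P_kG_{k+1}$, where $\tilde P_k$ uses the input $X_k$. Since $n\mathcal E=\mathcal E$, inequality (9) gives $M(G_k)\le2M(G)$. Iterating Proposition A.1, with (9) raised to the power $q$, gives

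$$G_0(w)=E_wG(\tilde W_n)+\mathcal EM(G),\qquad \|G_0\|_w\le\big(E_w\|G\|_{\tilde W_n}^{\,q}\big)^{1/q}+\mathcal EM(G). \tag{14}$$

Here $E_w$ refers to the chain started at $w$.

Let $\Gamma(z)=\int_0^z(\sin t/t)^2\,dt$. This entire function satisfies $|\Gamma'(z)|\le e^{2|\mathrm{Im}\,z|}$. On the real line it is odd and increasing, with $|\Gamma|<2$ and $|\Gamma(t)-t|\le|t|^3$. For $0<\lambda\le\mu^{-\beta_1}$ take

$$G(w)=\sum_{0\le i\le1/\mu}\frac{(\lambda\Gamma(\theta^Tw))^i}{i!}.$$

With $\ell=\exp(2\tau^{1/4})=1+o(1)$, we claim that for real $w$

$$G(w)=e^{\lambda\Gamma(\theta^Tw)}+\mathcal E,\qquad \|G\|_w\le\exp\big(\lambda\Gamma(\theta^Tw)+\ell^2\mu\tau\lambda^2/2\big)+\mathcal E. \tag{15}$$

Write $y=\theta^TZ$. We have $|G(w+Z)|\le\exp(3\lambda+2|y|/\mu)$, so the region $|y|>\tau^{1/4}$ contributes $\mathcal E$ to the norm. In the disc $|y|\le\tau^{1/4}$ we have $|\Gamma|\le3$, so the truncated series differs from the exponential by $\mathcal E$.

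Let $\tilde y$ be the nearest point of this disc to $y$. The function $\mathrm{Re}\,\Gamma(\theta^Tw+\tilde y)$ is $\ell$-Lipschitz in $y$, and it has mean $\Gamma(\theta^Tw)$ by rotational invariance. Gaussian concentration [13] states that $Ee^{t(F-EF)}\le e^{t^2/2}$ for a $1$-Lipschitz function $F$ of a standard Gaussian vector. Applying it to the real and imaginary parts of $y$, each of variance $\mu\tau/2$, proves (15).

Let $\Lambda_w(\lambda)=\log E_w\exp(\lambda\Gamma(\theta^T\tilde W_n))$. Both $M(G)$ and $\sup e^{-\lambda\Gamma}$ are at most $\exp(C\mu^{-\beta_1})$. Thus (8), (14) and (15) give, for all real $w,w'$,

$$\Lambda_w(\lambda)\le\frac{\Lambda_{w'}(q\lambda)}q+\frac{\ell^2\mu\tau\lambda^2}2+\frac{|w-w'|^2}{2\mu\tau}+\mathcal E. \tag{16}$$

First take $w=w'=0$. Divide by $\lambda$ and iterate until the argument falls below $\mu$, which takes $O(\tau^{-1}\log(1/\mu))$ steps. The chain started at zero is symmetric, so $\Lambda_0(t)\le2t^2$. Summing the geometric series gives

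$$\Lambda_0(\lambda)\le\frac{\ell^2\mu\lambda^2}{4\kappa_2}+2\mu\lambda+\mathcal E.$$

Next let $\lambda\ge1$ and $|w|\le1$. Join $w$ to zero by $\lceil|w|/(\ell\mu\tau\lambda)\rceil$ equal segments. Apply (16) on each, using Jensen's inequality $\Lambda_{w'}(q\lambda)/q\le\Lambda_{w'}(\lambda)$. Each segment costs at most $\ell^2\mu\tau\lambda^2+\mathcal E$, so

$$\Lambda_w(\lambda)\le\ell\lambda|w|+(1+o(1))\frac{\mu\lambda^2}{4\kappa_2}+o(1).$$

Choose $\kappa_2$ close to $\kappa$. Choose $r_0\le\delta/4$ so small that $\Gamma(t)/t$ is close to one on $(0,3r_0]$. Put $r_\mu=\mu^{1-\beta_1}/(2\kappa_2)$. Chernoff's bound with $\lambda=2\kappa_2\min(r,r_\mu)/\mu$ gives, for $|w|\le r_0$,

$$P_w\{\theta^T\tilde W_n\ge(1+\varepsilon)|w|+r\}\le2\exp\big(-(1-\varepsilon)\kappa\min(r,r_\mu)^2/\mu\big). \tag{17}$$

If this $\lambda$ is less than one, (17) holds because its right side exceeds one.

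Finally apply (17) at each time $k<n$ with $X_k\neq0$, in the directions $\pm X_k/|X_k|$. Since $r_\mu^2/\mu=c\mu^{1-2\beta_1}\gg\mu^{-\beta}$,

$$P\Big\{\max_{k<n}|X_k^T\tilde W_k|>2|W_0|+r_\mu\Big\}\le\exp(-c\mu^{1-2\beta_1}). \tag{18}$$

Outside this event $W_n=\tilde W_n$. Now (2) follows from (17) and (18). ∎

### A.5 Proof of Theorem 2.2

Take $G_n(w)=\Gamma(\theta^Tw)$ and define $G_k$ as before. These functions are real on $\mathbb R^d$, with $M(G_k)=O(1)$ and $|\nabla G_k|=O((\mu\tau)^{-1/2})$. Let $E_k$ denote expectation given the past at time $k$. Let $D_k$ be the quantity $D$ of Section A.3 for the function $G_{k+1}$, the point $\tilde W_k$ and the input $X_k$.

Put $Q_k=\|G_k\|_{\tilde W_k}^2-G_k(\tilde W_k)^2$. This is the variance of $G_k(\tilde W_k+Z)$ with respect to $Z$. Thus $Q_k\ge0$, and $Q_n\le2\mu\tau$. Convexity of the variance, (12) and (13) give

$$Q_k\le E_kQ_{k+1}-\kappa_1\tau D_k^2+\mathcal E.$$

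Summing over $k$,

$$\sum_{k<n}ED_k^2\le3\mu/\kappa_1. \tag{19}$$

In the following estimates at time $k$ we assume $|X_k^T\tilde W_k|\le2r_\mu$, so that $m'=\kappa+o(1)$. The quantities to be summed are bounded by powers of $1/\mu$. By (18), the exceptional events contribute $o(\mu)$ to each sum of expectations.

Let $Y_k=\nabla G_k(\tilde W_k)$ and $g_k=\mu X_k^TE_kY_{k+1}$. Taking means over $Z$ in (11) gives $|g_k|\le2D_k+\mathcal E$ and

$$G_{k+1}(\tilde W_k+j\mu X_k)-G_{k+1}(\tilde W_k)=jg_k+O(b)D_k+\mathcal E,\qquad |j|\le C_0. \tag{20}$$

Differentiate the definition of $\tilde P_kG_{k+1}$. Lemma A.2, Proposition A.1 and (20) give

$$Y_k=E_kY_{k+1}+X_k\big(-\kappa g_k+O(b)D_k\big)+\mathcal E.$$

We compare this with the deterministic recursion $\theta_n=\theta$, $\theta_k=(I-\kappa\mu X_kX_k^T)\theta_{k+1}$. Put

$$\Delta_k=Y_k-\theta_k,\qquad \hat g_k=\mu X_k^T\theta_{k+1},\qquad a_k=g_k-\hat g_k=\mu X_k^TE_k\Delta_{k+1}.$$

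Then $\Delta_k=E_k\Delta_{k+1}+X_k(-\kappa a_k+O(b)D_k)+\mathcal E$. Squaring gives

$$\mu|\Delta_k|^2\le\mu E_k|\Delta_{k+1}|^2-\tfrac12\kappa a_k^2+O(b^2)D_k^2+\mathcal E.$$

By (17), $E|\Delta_n|^2=E(\Gamma'(\theta^T\tilde W_n)-1)^2=o(1)$. Summing and using (19), we obtain for small $\mu$

$$|\Delta_0|=O(b),\qquad \sum_{k<n}Ea_k^2=O(b^2)\mu. \tag{21}$$

The first bound holds for every starting point in the ball of radius $R\sqrt\mu$. Also $G_0(0)=\mathcal E$, by (14) and symmetry. Integrating the gradient along a segment gives $G_0(W_0)=\theta_0^TW_0+O(b)R\sqrt\mu$.

Telescoping $|\theta_{k+1}|^2-|\theta_k|^2$ gives

$$\sum_{k<n}\hat g_k^2=(1+O(\mu))\frac{\mu}{2\kappa}(1-|\theta_0|^2). \tag{22}$$

Now consider the martingale differences

$$G_{k+1}(\tilde W_{k+1})-E_kG_{k+1}(\tilde W_{k+1})+\hat g_k\,\mathrm{sgn}(U_k).$$

We have $E_k(J_k-E_kJ_k+\mathrm{sgn}\,U_k)^2=o(1)$. By (19)–(22), the second moments of these differences therefore sum to $O(b^2)\mu$. Moreover,

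$$E_kG_{k+1}(\tilde W_{k+1})=G_k(\tilde W_k)+\mathcal E,\qquad \theta^T\hat W_n=\theta_0^TW_0-\sum_{k<n}\hat g_k\,\mathrm{sgn}(U_k).$$

It follows that $\Gamma(\theta^T\tilde W_n)-\theta^T\hat W_n$ has $L^2$ norm $O(b)(1+R)\sqrt\mu$.

By (17) and (18), $\Gamma(\theta^T\tilde W_n)-\theta^TW_n=o(\sqrt\mu)$ in probability, uniformly. Since $b$ can be taken arbitrarily small, the first assertion follows.

For the second, $\theta_0=\Phi_n^T\theta$, and the independent summands $\mu^{-1/2}\hat g_k\,\mathrm{sgn}(U_k)$ are bounded by $\sqrt\mu$. Lindeberg's theorem and (22) give (4) along every sequence of data with $\mu\to0$, and hence uniformly. ∎

### A.6 Proof of Theorem 2.3

The first component of the error will be held on a lattice that is not symmetric about zero. The second will supply a Gaussian perturbation of adjustable size. Together they bias the sign slightly, and the third component accumulates the bias. Let $F$ be the standard normal distribution function, and put $\sigma^2=1/(4f(0))$.

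*Step 1: the scalar algorithm.* With a constant scalar input $a\in(0,1/2]$, the error moves from $s$ to $s\pm\mu a$ with probabilities $F(\mp as)$. This birth and death chain has period two. Its stationary edge weights $\iota$, indexed by midpoints, satisfy

$$\frac{\iota(s+\mu a/2)}{\iota(s-\mu a/2)}=\frac{F(-as)}{F(as)}.$$

Let $\pi_a$ be the stationary law of the two step chain on a given coset of $2\mu a\mathbb Z$. It is obtained by drawing an edge with weight $\iota$ and taking its endpoint in that coset.

The function $\log(F(-y)/F(y))$ is odd, is at most $-cy$ for $y\ge0$, and equals $-y/\sigma^2+O(|y|^3)$. Summing these relations gives a Gaussian upper bound for $\iota$, together with

$$\log\iota(\sqrt\mu\,t)=\text{const}-\frac{t^2}{2\sigma^2}+O\big(\mu a^2(1+t^4)\big).$$

Hence, uniformly in $a$ and the coset,

$$\int e^{cs^2/\mu}\,\pi_a(ds)\le C, \tag{23}$$

and the integrals of a $1$-Lipschitz function under $\pi_a$ and under $N(0,\mu\sigma^2)$ differ by $O(a)$.

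*Step 2: a lower bound on the bias.* Let $s$ have law $\pi_{1/2}$ on $\mu/4+\mu\mathbb Z$. Then $\sin(2\pi s/\mu)=1$, so

$$1\le\sum_{i\text{ odd}}\frac{(2\pi/\mu)^i\,|Es^i|}{i!}.$$

By (23), $E|s|^i\le(Ci\mu)^{i/2}$. For a large constant $C_1$, the terms with $i>C_1/\mu$ therefore sum to less than $1/2$. Thus some odd $i\le C_1/\mu$ has $|Es^i|\ge e^{-2\pi/\mu}/2$.

The function $\Psi(\lambda)=E\varphi(\lambda s)$ is analytic and bounded by $C$ on $|\lambda|\le5$, again by (23). The Taylor coefficient of $\varphi=2F-1$ at an odd order $i$ has modulus at least $c/i!$. Cauchy's estimate now gives

$$\max_{|\lambda|\le1}|\Psi(\lambda)|\ge\exp\big(-C\mu^{-1}\log(1/\mu)\big). \tag{24}$$

Let $V\sim N(0,\mu\sigma^2)$ be independent of $s$. Then

$$B(g):=E\varphi(s/2+gV)=\Psi\Big(\frac1{2\sqrt{1+g^2\mu\sigma^2}}\Big).$$

As $g$ runs over $[1/4,1/2]$, the argument of $\Psi$ covers an interval $\mathcal I\subset[0,1]$ of length at least $c\mu$. Interpolate $\Psi$ at $l+1$ equally spaced points spanning $\mathcal I$. Lagrange's formula, with Hermite's remainder integral over $|\lambda|=5$, gives

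$$\max_{|\lambda|\le1}|\Psi|\le(C/\mu)^l\max_{\mathcal I}|\Psi|+C2^{-l}.$$

Take $l$ to be a large multiple of $\mu^{-1}\log(1/\mu)$ and compare with (24). We obtain a constant $C_2$ and a value $g\in[1/4,1/2]$ such that

$$|B(g)|\ge3\rho,\qquad \rho=\exp\big(-C_2\mu^{-1}\log^2(1/\mu)\big). \tag{25}$$

*Step 3: the input.* Choose $a\in[\rho^2/2,\rho^2]$ with $g/(2a)$ an integer, and let $T=\lceil\rho^{-9}\rceil$. One period of the input consists of

- $2T+1$ copies of $(1/2,0,0)^T$;
- $2T$ copies of $(0,a,0)^T$;
- one *probe* $(1/2,g,\rho^4)^T$.

These three vectors lie in the unit ball and are linearly independent, so the correlation matrix is positive definite. Start from $W_0=(-\mu/4,0,0)^T$. Just before every probe, the first component lies in $\mu/4+\mu\mathbb Z$ and the second in $2\mu a\mathbb Z$.

Put $R=\log^2(1/\mu)$. Call a period *good* if the first two components begin it in $[-R-1,R+1]$. We claim that, given the past at the start of a good period, their joint law just before the probe is within $\rho^{10}$ of $\pi_{1/2}\otimes\pi_a$ in total variation.

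To see this, couple each component with a stationary copy in the same coset, using the same disturbances. The gap is a multiple of twice the step, and it never increases. By (23), the stationary copy stays in $[-R,R]$ throughout the period, except with a probability smaller than any fixed power of $\rho$.

While it stays there, a nonzero gap decreases at each step with probability at least $c\mu a^2e^{-2R^2}\ge\rho^5$. At most $\rho^{-3}$ decreases are needed, so the copies meet within $2T$ steps except with probability $\exp(-c\rho^{-4})$. The two components use independent disturbances, and the claim follows.

*Step 4: accumulation.* Run $N=\lceil\rho^{-6}\rceil$ periods. By the claim and (23), all of them are good except with probability $O(\rho^4)$.

Each probe moves the third component by $\pm\mu\rho^4$. Its contribution to the argument of sgn is therefore never more than $\mu\rho^8N\le\rho^2$. In a good period, the conditional mean of the sign at the probe is thus $B(g)+O(\rho^2)$. By (25), this mean has a fixed sign and modulus at least $2\rho$.

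By Azuma's inequality, the sum of the $N$ probe signs has modulus at least $\rho N$, except with probability $O(\rho^4)+2e^{-\rho^2N/2}\le\mu$. The third component then has modulus at least $\mu\rho^5N\ge\mu/\rho\ge1/\mu$. The elapsed time is $N(4T+2)\le\rho^{-16}$, as required. ∎
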